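# A Sharp κ^{7/4}/α² Law for the Initial-Gap Term of Two-Way Compressed Gradient Descent Ascent with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed minimax problems are often solved by gradient descent ascent with compressed messages. Zhang, Qiu and Gao proposed SGDAM-REF, which applies recursive error feedback to the momentum in both directions. For $L$-smooth nonconvex-strongly-concave problems with condition number $\kappa$ and an $\alpha$-contractive compressor, their rate multiplies the initial primal gap by a coefficient of order $\kappa^3\alpha^{-4}$. It also needs an assumption that Top-$k$ violates.

We determine the best possible coefficient for this algorithm without that assumption. Let every local loss be $\nu$-weakly concave in the dual variable, where $0\le\nu\le L$. For exact gradients, horizon-independent hyperparameters, a worst-case deterministic compressor, $\alpha\le 1/2$, $\kappa\ge400$ and an even number of workers, the coefficient is

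$$\Theta\Big(\alpha^{-2}\max\big\{\kappa^{3/2},\ \kappa^{7/4}\sqrt{\nu/L}\big\}\Big).$$

In particular, the sharp exponent is $7/4$ when concavity is required only of the average loss. Our upper bound contains a separate start-up term in the initial gradients. The lower bound holds however large that term is allowed to be, and it covers all step sizes and momentum parameters.

## 1 Introduction

Many learning tasks are minimax problems, a standard example being AUC maximization [Ying *et al.*, 2016]. When the data are held by $K$ workers, the problem becomes

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^{d'}} f(x,y)=\frac1K\sum_{k=1}^K f^{(k)}(x,y). \tag{1}$$

We consider $L$-smooth losses whose average is $\mu$-strongly concave in $y$ and possibly nonconvex in $x$. We write $\kappa=L/\mu$, $\Phi(x)=\max_y f(x,y)$, and $|\cdot|$ for the Euclidean norm.

To save communication, [Zhang *et al.*, 2023] compress the momentum on its way to the server and again on its way back. With exact gradients, the guarantee for their algorithm SGDAM-REF implies a bound of the form

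$$\frac1T\sum_{t=0}^{T-1}|\nabla\Phi(x_t)|^2\le\frac{A\,L\Delta+A'G^2}{T}\qquad\text{for all }T\ge1. \tag{2}$$

Here $\Delta\ge\Phi(x_0)-\inf\Phi$ and $G^2=\frac1K\sum_k|\nabla f^{(k)}(x_0,y_0)|^2$. The second term is a start-up cost. The coefficient $A$ measures how quickly the algorithm descends on $\Phi$, and their step-size conditions make it at least of order $\kappa^3\alpha^{-4}$.

How small can $A$ be? Uncompressed descent ascent has the classical coefficient $\kappa^2$ [Lin *et al.*, 2020]. Two-way error feedback for minimization has the coefficient $\alpha^{-2}$ [Fatkhullin *et al.*, 2021]. The natural guess is their product. We show that the answer is smaller, and that it depends on how far the *individual* losses are from being concave.

The reason is specific to minimax problems. Descent ascent has rotating modes that only strong concavity damps. If local losses curve in opposite directions, their gradients can change quickly while the average gradient changes slowly. Compression errors scale with the local changes, so they can cancel the damping.

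Let $\nu$ bound the local non-concavity (Assumption 3), and define

$$\Gamma=\alpha^{-2}\max\big\{\kappa^{3/2},\ \kappa^{7/4}\sqrt{\nu/L}\big\}. \tag{3}$$

Our contributions are as follows.

- We prove (2) with $A=O(\Gamma)$ and $A'=O(\kappa^{7/2}\alpha^{-4})$ for the unmodified algorithm, suitably tuned. This holds for every deterministic contractive compressor and needs no bound on gradient dissimilarity.
- We prove that (2) can hold uniformly over these problems and compressors only if $A=\Omega(\Gamma)$, whatever the hyperparameters and $A'$. This requires $\alpha\le1/2$, $\kappa\ge400$ and even $K$.
- In that regime, the two bounds locate a threshold. Local non-concavity does not affect the order of $A$ up to $\nu=\sqrt{L\mu}$. At $\nu=L$, it costs a factor of order $\kappa^{1/4}$.

## 2 Related Works

### 2.1 Minimax Optimization Algorithms

The $\kappa^2$ bound of [Lin *et al.*, 2020] uses a step-size ratio of order $\kappa^2$, and [Mahdavinia *et al.*, 2022] prove tightness for such step sizes. Locally, a ratio of order $\kappa$ suffices [Li *et al.*, 2022]. If strong concavity is weakened to the Polyak-Łojasiewicz condition, the coefficient $\kappa^2$ is unavoidable even after tuning [Ha, 2026]. Our upper bound therefore has to use concavity itself.

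Our slow instance uses a region of constant gradient, as does the corridor function of [Ha, 2026]. Our final descent step controls $\Phi$ through $f$ and $|\nabla_yf|^2$, as in [Ma *et al.*, 2026]. Without compression, general first-order methods need $\Omega(\sqrt\kappa L\Delta/\epsilon^2)$ queries [Zhang *et al.*, 2021]. Our larger lower bound concerns one algorithm and does not rule out faster ones.

### 2.2 Communication-Efficient Distributed Algorithms

Recursive error feedback, or EF21, is due to [Richtárik *et al.*, 2021]. It was extended to two-way compression in [Fatkhullin *et al.*, 2021] and combined with worker momentum in [Fatkhullin *et al.*, 2023]. Our Lemma 2 is a summed form of their error recursions. For minimization, multi-round compression nearly attains the optimal dependence $\alpha^{-1}$ [Huang *et al.*, 2022]. Compressed methods for variational inequalities are studied in [Beznosikov *et al.*, 2021].

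[Berg Thomsen *et al.*, 2026] give tight rates for one-way error feedback on strongly convex minimization. They also build counterexamples by prescribing the compressor's responses along a trajectory. We use that idea for two compressors in series. The closest work is [Zhang *et al.*, 2023], whose algorithm we analyze.

## 3 Methodology

### 3.1 Problem Setup

**Definition 1.** A map $\mathcal C$ is an *$\alpha$-contraction*, with $\alpha\in(0,1]$, if $|w-\mathcal C(w)|^2\le(1-\alpha)|w|^2$ for all $w$.

**Assumption 1.** Each of $\nabla_xf^{(k)}$ and $\nabla_yf^{(k)}$ is $L$-Lipschitz in $z=(x,y)$.

**Assumption 2.** In round $t$, worker $k$ observes $g_t^{(k)}=\nabla f^{(k)}(z_t)+\xi_t^{(k)}$, where $\mathbb E|\xi_t^{(k)}|^2\le\sigma^2$.

**Assumption 3.** The average $f(x,\cdot)$ is $\mu$-strongly concave, and $\Phi$ is bounded below. For some $\nu\in[0,L]$, every function $f^{(k)}(x,\cdot)-\frac\nu2|\cdot|^2$ is concave.

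For $\nu=L$, the last condition follows from Assumption 1. [Zhang *et al.*, 2023] require every local loss to be $\mu$-strongly concave, which is a special case of $\nu=0$.

They also assume that, for all vectors $a^{(1)},\dots,a^{(K)}$,

$$\Big|\sum_k\big(a^{(k)}-\mathcal C(a^{(k)})\big)\Big|^2\le(1-\alpha)\Big|\sum_k a^{(k)}\Big|^2. \tag{4}$$

We drop (4), because for $K\ge2$ it excludes every deterministic operator that loses information. The tuple $(a,-a,0,\dots)$ shows that $\mathcal C$ is odd. The tuple $(a,-b,0,\dots)$ then shows that $\mathcal C(a)=\mathcal C(b)$ forces $a=b$.

### 3.2 Two-Way Compressed Gradient Descent Ascent with Momentum

SGDAM-REF runs the following recursion separately on the $x$-block, with $\beta=\beta_1$, and on the $y$-block, with $\beta=\beta_2$. A bar denotes the average over workers.

$$
\begin{aligned}
m_t^{(k)}&=(1-\beta)m_{t-1}^{(k)}+\beta g_t^{(k)}, & m_0^{(k)}&=g_0^{(k)},\\
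w_{t+1}^{(k)}&=w_t^{(k)}+\mathcal C\big(m_t^{(k)}-w_t^{(k)}\big), & w_0^{(k)}&=0,\\
\hat w_{t+1}&=\hat w_t+\mathcal C\big(\bar w_{t+1}-\hat w_t\big), & \hat w_0&=0.
\end{aligned}
$$

The iterates are $x_{t+1}=x_t-\gamma\hat w^x_{t+1}$ and $y_{t+1}=y_t+\lambda\hat w^y_{t+1}$. This is Algorithm 2 of [Zhang *et al.*, 2023], with their $\gamma\eta,\lambda\eta,\rho_1\eta,\rho_2\eta$ renamed $\gamma,\lambda,\beta_1,\beta_2$.

## 4 Theoretical Analysis

We first state the convergence rate, which is proved in Appendix A.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Given Assumptions 1–3 and an $\alpha$-contraction on each block, set*

$$\beta_1,\beta_2\in[\alpha^2,1],\qquad \gamma=\frac{c^2}{\Gamma L},\qquad \lambda=\frac{c\,\kappa^{3/2}}{\Gamma L}.$$

*Then, for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla\Phi(x_t)|^2\le C\left(\frac{\Gamma L\Delta}{T}+\frac{\kappa^{7/2}}{\alpha^4}\Big(\frac{G^2}{T}+\sigma^2\Big)\right).$$

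**Remark 1.** Suppose $G^2\le\alpha^2\kappa^{-2}L\Delta$. With exact gradients or sufficiently large minibatches, $O(\Gamma L\Delta/\epsilon^2)$ rounds then make the left side at most $\epsilon^2$. For larger $G$, the start-up term can dominate. We have not optimized the start-up and noise terms, and we claim no improvement in sample complexity.

The next theorem, proved in Appendix B, shows that no tuning lowers the order of the coefficient $\Gamma$.

**Theorem 2.** *Let $\alpha\le1/2$, $\kappa\ge400$, $\nu\in[0,L]$, $\sigma=0$, and let $K$ be even. For every $\gamma,\lambda>0$ and $\beta_1,\beta_2\in(0,1]$, at least one of the following holds.*

*(a) For all $\Delta,\epsilon>0$ with $\epsilon^2\le L\Delta/10$, some problem satisfying Assumptions 1–3 has initial gap at most $\Delta$ and $G\le4\epsilon$, and on it, even with $\mathcal C$ the identity,*

$$|\nabla\Phi(x_t)|=2\epsilon\qquad\text{for all }t\le10^{-8}\,\Gamma L\Delta/\epsilon^2.$$

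*(b) There are a quadratic problem on $\mathbb R^2\times\mathbb R^6$ satisfying Assumptions 1–3, a starting point and $\alpha$-contractions for which $|\nabla\Phi(x_t)|$ grows exponentially.*

*If $\nu\le\sqrt{L\mu}$, every local loss in these problems is $\mu$-strongly concave in $y$.*

**Corollary 1.** *In the setting of Theorem 2, consider the values $A$ for which some hyperparameters and some finite $A'$ make (2) hold for all problems, starting points and $\alpha$-contractions. Their infimum is $\Theta(\Gamma)$. If every local loss is required to be $\mu$-strongly concave, it is $\Theta(\kappa^{3/2}\alpha^{-2})$.*

*Proof.* Theorem 1 gives the upper bounds. Inequality (2) excludes alternative (b). Alternative (a) then gives $10^{-8}\Gamma L\Delta\le AL\Delta+16A'\epsilon^2$. Let $\epsilon\to0$. For the last claim, take $\nu=0$. ∎

**Remark 2.** The exponent $7/4$ comes from three constraints. Take $L=\nu=1$ and ignore constants. A slow descent step forces $A\ge1/\gamma$. The lag of the dual variable forces $A\ge\gamma\kappa^3/\lambda^2$. Stability under compression requires $\gamma\lambda\le\alpha^4\kappa^{-2}$ in the relevant range. Hence $A^4\ge\kappa^3/(\gamma\lambda)^2\ge\kappa^7\alpha^{-8}$.

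**Remark 3.** The compressor in (b) is built for the instance. Theorem 2 limits every guarantee based on Definition 1, but a particular operator such as Top-$k$ may do better. The divergence in (b) is asymptotic, so Corollary 1 concerns hyperparameters that must work for all horizons.

## 5 Conclusion

We determined, up to absolute constants, how far the initial-gap term of SGDAM-REF can be improved under worst-case contractive compression. In the setting of Corollary 1, the coefficient $\kappa^3\alpha^{-4}$ becomes $\kappa^{3/2}\alpha^{-2}$ for strongly concave local losses. It becomes $\kappa^{7/4}\alpha^{-2}$ when only their average is strongly concave. Sharp start-up and noise terms, and the corresponding question for plain error feedback, remain open.

## Appendix A: Proof of Theorem 1

In both appendices we take $L=1$, so that $\mu=1/\kappa$. This amounts to dividing the losses by $L$ and replacing $\mathcal C(w)$ by $\mathcal C(Lw)/L$. We write $\tau=\alpha^{-2}$ and $\theta=\sqrt{1-\alpha}$.

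The argument is pathwise. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $c$, and $c\le1/16$ is taken sufficiently small.

### A.1 Auxiliary Lemmas

Fix $T$. For a sequence $a$, let $\|a\|^2=\sum_{t=0}^{T-1}|a_t|^2$. Put $u_t=\nabla_xf(z_t)$ and $v_t=\nabla_yf(z_t)$. Define the steps $p_t,q_t$ and the errors $a_t,b_t$ by

$$p_t=x_{t+1}-x_t=-\gamma(u_t+a_t),\qquad q_t=y_{t+1}-y_t=\lambda(v_t+b_t). \tag{5}$$

For $t<0$, set $z_t=z_0$. Then (5) remains valid with $a_t=-u_0$ and $b_t=-v_0$. Finally, let $S^2=G^2+\frac1K\sum_k\|\xi^{(k)}\|^2$.

**Lemma 1.** *Let $z'-z=(X,Y)$, and let $(U,V)=\nabla f(z')-\nabla f(z)$. There are matrices $P,B,M$ of norm at most one, with $M\succeq\mu I$ symmetric, such that $U=PX+BY$ and $V=B^\top X-MY$. Moreover,*

$$|V|^2\le2|X|^2+2Y^\top MY,$$

$$\frac1K\sum_k|\nabla_yf^{(k)}(z')-\nabla_yf^{(k)}(z)|^2\le2|X|^2+2Y^\top MY+2\nu|Y|^2.$$

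*Proof.* For $C^2$ losses, average the Hessian blocks of $f^{(k)}$ along the segment to obtain $P_k,B_k,-M_k$. For general losses, mollify and pass to a subsequential limit. Let $P,B,M$ be the averages over $k$.

The first inequality follows from $M^2\preceq M$. Since $-\nu I\preceq M_k\preceq I$, we have $M_k^2\preceq(1-\nu)M_k+\nu I$. Thus $\frac1K\sum_kM_k^2\preceq M+\nu I$, which gives the second. ∎

Let $B_t,M_t$ be these matrices for the pair $(z_t,z_{t+1})$, and put $W=\sum_{t=0}^{T-1}q_t^\top M_tq_t$.

**Lemma 2.** *If $\beta_1,\beta_2\ge\alpha^2$, then*

$$\|a\|^2\lesssim\tau^2\big(\|p\|^2+\|q\|^2+S^2\big),\qquad \|b\|^2\lesssim\tau^2\big(\|p\|^2+\nu\|q\|^2+W+S^2\big).$$

*Proof.* Fix a block and a worker. Set $g_{-1}=m_{-1}=0$, $\delta_t=g_t-g_{t-1}$ and $n_t=m_t-m_{t-1}$. Then $n_0=\delta_0$, $n_1=\beta\delta_1$, and $n_t=(1-\beta)n_{t-1}+\beta\delta_t$ for $t\ge2$. Hence $\|n\|\le\|\delta\|$. Also $g_0=m_0$ and $g_t-m_t=\frac{1-\beta}{\beta}n_t$ for $t\ge1$, so $\|g-m\|\le\tau\|\delta\|$.

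The residual $e_{t+1}=m_t-w_{t+1}$ satisfies $|e_{t+1}|\le\theta|e_t+n_t|$ with $e_0=0$. Since $\theta/(1-\theta)\le2/\alpha$, we get $\|e_{\cdot+1}\|\le2\|\delta\|/\alpha$. The increments $w_{t+1}-w_t=n_t+e_t-e_{t+1}$ therefore have sequence norm at most $5\|\delta\|/\alpha$.

The server's residual obeys the same recursion, driven by the average of these increments. Adding the three errors gives

$$\|\hat w_{\cdot+1}-\bar g\|\le\frac{13\tau}{K}\sum_k\|\delta^{(k)}\|.$$

Now separate the initial gradient and the noise from $\delta^{(k)}$. Bound the remaining gradient differences by Assumption 1 for the $x$-block and by Lemma 1 for the $y$-block. ∎

### A.2 Convergence Rate

Put $s=\max\{\kappa^{-1/4},\sqrt\nu\}\le1$, so that $\Gamma=\tau s\kappa^{7/4}$. Define

$$h=\lceil\tau s\kappa/c\rceil,\qquad N^2=\|q\|^2+\kappa\|p\|^2+\frac{\kappa S^2}{cs^2}.$$

The parameter choices give

$$\lambda\tau s=c\kappa^{-1/4},\quad \lambda\tau\le c,\quad \gamma=c\lambda\kappa^{-3/2},\quad \tau\le h,\quad \lambda h\le2\kappa,\quad \gamma\lambda h^2\le4c.$$

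The main task is to show that the last two terms of $N^2$ control the first. We first bound the net displacement of $y$ over windows of length $h$. We then use concavity to bound the motion inside those windows.

**Step 1: size of the errors.** Let $d_t=v_{t+1}-v_t=B_t^\top p_t-M_tq_t$. By (5),

$$q_t^\top M_tq_t=\langle q_t,B_t^\top p_t\rangle+\frac\lambda2\big(|v_t|^2-|v_{t+1}|^2+|d_t|^2\big)-\lambda\langle b_t,d_t\rangle.$$

Summing and using Young's inequality,

$$W+\frac\lambda2|v_T|^2\le\|p\|\|q\|+\frac\lambda2G^2+\frac14\|d\|^2+2\lambda^2\|b\|^2.$$

Lemma 1 gives $\|d\|^2\le2\|p\|^2+2W$. Lemma 2 gives $\lambda^2\|b\|^2\lesssim c^2(\kappa^{-1/2}N^2+W)$. For small $c$, we can absorb the multiples of $W$ and obtain

$$W+\lambda|v_T|^2\lesssim\kappa^{-1/2}N^2. \tag{6}$$

Note that $\kappa^{-1/2}\le s^2$ and $hG^2\le2\tau^2s^2N^2$. Lemma 2 and the identity $v_t=q_t/\lambda-b_t$ now give

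$$\sum_{t=-h}^{T-1}|a_t|^2\lesssim\tau^2N^2,\qquad \sum_{t=-h}^{T-1}|b_t|^2\lesssim\tau^2s^2N^2,\qquad \sum_{t=-h}^{T-1}|v_t|^2\lesssim\frac{N^2}{\lambda^2}. \tag{7}$$

**Step 2: displacement over a window.** Fix $1\le j\le h$. Let $X_t,Y_t,U_t,V_t,\tilde a_t,\tilde b_t$ be the differences of $x,y,u,v,a,b$ between times $t$ and $t-j$. Put

$$\mathcal E_t=\frac{|X_t|^2}{2\gamma}+\frac{|Y_t|^2}{2\lambda},$$

so that $\mathcal E_0=0$. By (5),

$$\mathcal E_{t+1}-\mathcal E_t=-\langle X_t,U_t+\tilde a_t\rangle+\langle Y_t,V_t+\tilde b_t\rangle+\frac\gamma2|U_t+\tilde a_t|^2+\frac\lambda2|V_t+\tilde b_t|^2.$$

Apply Lemma 1 to $(z_{t-j},z_t)$, and write $D=Y_t^\top MY_t\ge\mu|Y_t|^2$. The coupling terms cancel, so $-\langle X_t,U_t\rangle+\langle Y_t,V_t\rangle\le|X_t|^2-D$. Since $\gamma\le\mu/8$ and $\lambda\le1/16$,

$$\gamma|U_t|^2+\lambda|V_t|^2\le|X_t|^2+D/4,\qquad \langle Y_t,\tilde b_t\rangle\le D/4+\kappa|\tilde b_t|^2.$$

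Therefore

$$\mathcal E_{t+1}-\mathcal E_t+\frac\mu2|Y_t|^2\lesssim|X_t|^2+|\tilde a_t|^2+\kappa|\tilde b_t|^2.$$

Sum over $0\le t<T$. Using $\|X\|\le h\|p\|$, (7), $\kappa s^2\ge1$ and $\tau s\kappa\le ch$, we get

$$\frac{|y_T-y_{T-j}|^2}{\lambda}+\mu\sum_{t=0}^{T-1}|y_t-y_{t-j}|^2\lesssim\mu h^2\big(\kappa\|p\|^2+c^2N^2\big). \tag{8}$$

For $-h<i<T$, let $i'=\min\{i+h,T\}$. The windows $[i,i')$ with $i'<T$ are covered by the sum in (8) with $j=h$. At most $h$ windows have $i'=T$, and each is covered by the first term of (8). Since $h\lambda\mu\le2$,

$$\sum_i|y_{i'}-y_i|^2\lesssim h^2\big(\kappa\|p\|^2+c^2N^2\big). \tag{9}$$

**Step 3: motion inside a window.** Compare $f(z_i)$ and $f(z_{i'})$ through the point $(x_i,y_{i'})$. Concavity in $y$ and smoothness in $x$ give

$$f(z_{i'})-f(z_i)\le\langle v_i,y_{i'}-y_i\rangle+\langle u_{i'},x_{i'}-x_i\rangle+\tfrac12|x_{i'}-x_i|^2.$$

Smoothness also gives

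$$\big|f(z_{t+1})-f(z_t)-\langle u_t,p_t\rangle-\langle v_t,q_t\rangle\big|\le|p_t|^2+|q_t|^2. \tag{10}$$

Combine these inequalities and sum over $i$. Each $t\in[0,T)$ lies in exactly $h$ windows, whose right endpoints are $t_j=\min\{t+j,T\}$ for $j=1,\dots,h$. Since $p_t=q_t=0$ for $t<0$,

$$
\begin{aligned}
h\sum_{t=0}^{T-1}\big(\langle v_t,q_t\rangle-|p_t|^2-|q_t|^2\big)\le{}&\sum_{j=1}^h\sum_{t=-j}^{T-1}\langle u_{t_j}-u_t,p_t\rangle\\
&+\sum_i\langle v_i,y_{i'}-y_i\rangle+\frac12\sum_i|x_{i'}-x_i|^2.
\end{aligned} \tag{11}
$$

By (5) and (7), the left side is at least $\frac h\lambda\big(\|q\|^2-O(c)N^2\big)$.

For the first sum on the right, (5) gives

$$\langle u_{t_j}-u_t,p_t\rangle\le\frac\gamma2\big(|u_t|^2-|u_{t_j}|^2\big)+\gamma|u_{t_j}-u_t|^2+\frac\gamma2|a_t|^2.$$

For fixed $j$, the differences $|u_t|^2-|u_{t_j}|^2$ telescope to at most $j|u_0|^2\le hG^2$. Also, $\sum_t|u_{t_j}-u_t|^2\le h^2(\|p\|^2+\|q\|^2)$. The first sum is therefore at most $O(\gamma h^3N^2)=\frac h\lambda O(c)N^2$.

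By Cauchy–Schwarz, (7) and (9), the second sum is at most $\frac h\lambda O\big(\sqrt\kappa\|p\|N+cN^2\big)$. The third is at most $h^2\|p\|^2\le\frac{2h}\lambda\sqrt\kappa\|p\|N$.

Thus (11) yields $\|q\|^2\lesssim cN^2+\sqrt\kappa\|p\|N$. With $N_0^2=N^2-\|q\|^2$, this implies $N^2\lesssim cN^2+N_0N$. For small $c$, we conclude that

$$N^2\lesssim N_0^2=\kappa\|p\|^2+\frac{\kappa S^2}{cs^2}. \tag{12}$$

**Step 4: descent.** By (5), (7) and (10),

$$f(z_T)-f(z_0)\le-\|p\|^2/\gamma+O(N^2/\lambda).$$

We have $f(z_0)\le\Phi(x_0)$. Strong concavity and (6) give

$$f(z_T)\ge\Phi(x_T)-\frac\kappa2|v_T|^2\ge\inf\Phi-O(\sqrt\kappa N^2/\lambda).$$

Combine these bounds and multiply by $\kappa\gamma$. This gives $\kappa\|p\|^2\le\kappa\gamma\Delta+O(c)N^2$. By (12), for small $c$,

$$N^2\lesssim\kappa\gamma\Delta+\frac{\kappa S^2}{cs^2}.$$

Let $y^*(x)$ maximize $f(x,\cdot)$. Danskin's formula $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ and the bound $|y_t-y^*(x_t)|\le\kappa|v_t|$ give $|\nabla\Phi(x_t)|\le|u_t|+\kappa|v_t|$. By (5) and (7), both $\|u\|$ and $\kappa\|v\|$ are $O\big(N/(\sqrt\kappa\gamma)\big)$. Hence

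$$\sum_{t=0}^{T-1}|\nabla\Phi(x_t)|^2\lesssim\frac\Delta\gamma+\frac{S^2}{cs^2\gamma^2}=\frac{\Gamma\Delta}{c^2}+\frac{\tau^2\kappa^{7/2}S^2}{c^5}.$$

Taking expectations and using $\mathbb ES^2\le G^2+T\sigma^2$ proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Apart from $\tau$ and $\theta$, the auxiliary notation of Appendix A is not used here.

### B.1 A Slow Instance

**Lemma 3.** *If $\max\{1/\gamma,\ \gamma\kappa^3/\lambda^2\}\ge10^{-3}\Gamma$, then alternative (a) holds.*

*Proof.* Let $x=(x_a,x_b)$ and $y=(y_a,y_b)$. Put $\vartheta=\sqrt\kappa/4$, $\zeta=(y_a-\vartheta x_a,\ y_b)$ and $M=\mu\begin{pmatrix}2&1\\1&2\end{pmatrix}$. For $u,D>0$ and $v=\vartheta\gamma u/\lambda$, give every worker the loss

$$f=-\tfrac12\zeta^\top M\zeta+\tfrac14x_by_b+\tfrac14\operatorname{dist}(x_a,[0,D])^2-ux_a+vy_a.$$

This loss is $\mu$-strongly concave in $y$. The gradients of its first three terms are Lipschitz with constants $3\mu(1+\vartheta^2)\le\frac14$, $\frac14$ and $\frac12$. So Assumption 1 holds.

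Consider the segment $x=(x_a,0)$, $y=(\vartheta x_a,0)$ with $0\le x_a\le D$. On it, $\nabla_xf=(-u,0)$ and $\nabla_yf=(v,0)$. From the origin, with $\mathcal C$ the identity, the momenta are constant. The iterates therefore follow the segment for all $t\le D/(\gamma u)$.

Maximizing over $y$ gives

$$\Phi(x)=(\vartheta v-u)x_a+\frac\kappa3\Big(v^2-\frac{vx_b}4+\frac{x_b^2}{16}\Big)+\tfrac14\operatorname{dist}(x_a,[0,D])^2.$$

On the segment, $\nabla\Phi=(\vartheta v-u,\,-\kappa v/12)$. Choose $u$ so that this vector has norm $2\epsilon$. Then $\kappa v\le24\epsilon$ and $u\le2\epsilon+\vartheta v\le3\epsilon$, so $G\le4\epsilon$. The definition of $v$ also gives $u\le96\epsilon\lambda/(\gamma\kappa^{3/2})$.

With $D=\Delta/(2u)$,

$$\Phi(0)-\inf\Phi\le uD+(\vartheta v-u)^2+\kappa v^2/3\le\Delta/2+5\epsilon^2\le\Delta.$$

Finally,

$$\frac D{\gamma u}=\frac\Delta{2\gamma u^2}\ge\frac{\Delta}{2\cdot96^2\epsilon^2}\max\Big\{\frac1\gamma,\frac{\gamma\kappa^3}{\lambda^2}\Big\}\ge\frac{10^{-8}\Gamma\Delta}{\epsilon^2}.\qquad∎$$

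### B.2 A Family of Divergent Instances

Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. Let $x\in\mathbb C$ and $y=(y_a,y_b,y_c,y_d)\in\mathbb C^2\times\mathbb R^2$. Half of the workers hold $f^+$ and half hold $f^-$, where

$$f^\pm=B\langle x,y_a\rangle-\frac{\mu_0}2\big(|y_a|^2+y_c^2+y_d^2\big)-\frac14|y_b|^2\pm H\langle y_a,y_b\rangle\pm Ry_d. \tag{13}$$

We take $0\le B<\frac14$, $0<H\le\frac14$ and $\mu\le\mu_0\le\frac12$. Then Assumption 1 holds, the average is $\mu$-strongly concave, and $\Phi(x)=B^2|x|^2/(2\mu_0)$.

The pair $(x,y_a)$ will rotate. The $b$-component builds up the workers' residuals, and the $c$-component passes them to the server for a second amplification. The $d$-component labels the messages.

We use the identity compressor on the $x$-block and start at $x_0=0$. A target sequence $(y_t)$ with zero $d$-component then determines the iterates $x_t$ and the dual momenta $m_t^\pm$. It also determines the required dual vectors $\hat w_{t+1}=(y_{t+1}-y_t)/\lambda$. In (14) below, vectors have only their $a,b,c$ components, which do not depend on $R$.

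**Lemma 4.** *Suppose there are vectors $e_t^\pm$ such that, for all large $t$,*

$$
\begin{aligned}
|e_{t+1}^\pm|^2&\le\theta^2|e_t^\pm+m_t^\pm-m_{t-1}^\pm|^2,\\
|\bar m_t-\bar e_{t+1}-\hat w_{t+1}|^2+1&\le\theta^2|\bar m_t-\bar e_{t+1}-\hat w_t|^2.
\end{aligned} \tag{14}
$$

*Then, for some $R$ and some $\alpha$-contraction on $\mathbb R^6$, the algorithm generates the target sequence.*

*Proof.* Let (14) hold for $t\ge t_0\ge1$. We prescribe the workers' memories $w_{t+1}^\pm$. Their $a,b,c$ components are those of $\hat w_{t+1}$ for $t<t_0$, and those of $m_t^\pm-e_{t+1}^\pm$ for $t\ge t_0$. Their $d$-component is

$$\pm R(1-2^{-t-1})+2^{-t-1}\mathbf 1[t\ge t_0].$$

In round $t$, a worker's input is $m_t^\pm-w_t^\pm$ and its residual is $m_t^\pm-w_{t+1}^\pm$. Their $d$-components are, respectively,

$$2^{-t}\big(\pm R-\mathbf 1[t>t_0]\big)\quad\text{and}\quad2^{-t-1}\big(\pm R-\mathbf 1[t\ge t_0]\big).$$

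For $t>t_0$, this component is halved. Since $\theta>1/2$, the first line of (14) gives the contraction inequality. For each of the finitely many $t\le t_0$, the ratio of residual norm to input norm tends to $1/2$ as $R\to\infty$. Fix an irrational $R$ large enough for all of them.

For $t<t_0$, the server's input has zero $d$-component and must be sent exactly. For $t\ge t_0$, its input and residual both have $d$-component $2^{-t-1}$. The second line of (14) then gives the contraction inequality.

Since $R$ is irrational, the inputs of the two groups of workers and the server's inputs for $t\ge t_0$ have nonzero, pairwise distinct $d$-components. On these vectors, define $\mathcal C$ as the input minus the prescribed residual. Elsewhere, let $\mathcal C$ be the identity. This is a single $\alpha$-contraction, and induction on $t$ gives the claim. ∎

We use the targets

$$y_t=\big(\omega^t,\ 0,\ J(-r)^t,\ 0\big),\qquad r=|\omega|,$$

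with $\omega\in\mathbb C$ and $J\ge0$. For $|\omega|\ge1$ and $\omega\ne1$, define

$$F_j(\omega)=\frac{\beta_j\omega}{\omega-1+\beta_j},\qquad Q_j=\frac{\omega-1}{F_j(\omega)},\qquad V=-\mu_0-\frac{\gamma B^2}{Q_1},\qquad E=V-\frac{Q_2}\lambda.$$

We abbreviate $F_j(\omega)$ to $F_j$. The momentum recursion maps the sequence $\omega^t$ to $F_j\omega^t+(1-F_j)(1-\beta_j)^t$, and it preserves boundedness. Consequently, up to terms bounded in $t$,

$$x_t=-\frac{\gamma B}{Q_1}\omega^t,\qquad m_t^\pm=\big(F_2V\omega^t,\ \pm F_2H\omega^t,\ -\mu_0JF_2(-r)\cdot(-r)^t\big). \tag{15}$$

To the same accuracy, the $a$-components of $\bar m_t-\hat w_{t+1}$ and $\bar m_t-\hat w_t$ are

$$F_2E\,\omega^t\qquad\text{and}\qquad F_2\big(E+V(\omega-1)\big)\omega^{t-1}. \tag{16}$$

If Lemma 4 applies with $r>1$ and $B>0$, then (15) shows that $|\nabla\Phi(x_t)|$ grows exponentially.

Put $\ell_j=1/\beta_j-1/2\ge1/2$. For $\omega=e^{i\varphi}$ and $\rho=|\omega-1|$, direct calculation gives

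$$Q_j=i\sin\varphi-\ell_j\rho^2,\qquad|\sin\varphi|\le\rho,\qquad F_2(-1)=\frac1{2\ell_2}. \tag{17}$$

**Lemma 5.** *Suppose that $\lambda\mu_0\le4\ell_2$ and that some $\omega\ne1$ on the unit circle satisfies*

$$|V|\le H/4,\qquad|E|\le\tau H\rho/8.$$

*Then, after an arbitrarily small increase of $B$, there are $R$, $y_0$ and an $\alpha$-contraction for which $|\nabla\Phi(x_t)|$ grows exponentially.*

*Proof.* Put $Z=H|F_2|\rho/(4\alpha)$, $P=Z/(2\alpha)$, $J=\lambda P/2$ and $\chi=\lambda\mu_0/(4\ell_2)\in(0,1]$. Take

$$e_t^\pm=\Big(0,\ \pm\frac{HF_2\cdot(\omega-1)}{4\alpha}\,\omega^{t-1},\ Z(-r)^{t-1}\Big).$$

We first compare the leading coefficients in (14) at $r=1$. That is, we omit the bounded corrections in (15) and the additive $1$. The $c$-component of $m_t^\pm$ is then $-\chi P(-1)^t$.

*Workers.* The residual has squared norm $2Z^2$. The input has $b$-component of modulus $(1+4\alpha)Z$ and $c$-component of modulus $Z+2\chi P$. Its squared norm is therefore at least $2Z^2(1+4\alpha)$. Since $(1-\alpha)(1+4\alpha)>1$, the first inequality is strict.

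*Server.* The $b$-components vanish. Let $\psi=\chi+2\alpha\in[2\alpha,2]$. The $c$-components of $\bar m_t-\bar e_{t+1}$, $\hat w_{t+1}$ and $\hat w_t$ are $-\psi P(-1)^t$, $-P(-1)^t$ and $P(-1)^t$. They contribute

$$P^2\big((1-\alpha)(1+\psi)^2-(1-\psi)^2\big)=P^2\big(4\psi-\alpha(1+\psi)^2\big)\ge4\alpha P^2$$

to the right side minus the left side. The last bound holds at $\psi=2\alpha$ and $\psi=2$, and hence between them by concavity.

The hypotheses and $\alpha\le1/2$ give $|F_2E|\le P$ and $|F_2V|\rho\le\alpha P$. By (16), the $a$-components contribute at least

$$-\alpha|F_2E|^2-2|F_2E|\,|F_2V|\rho\ge-3\alpha P^2.$$

So the second inequality is also strict.

Now move $\omega$ slightly outside the unit circle and increase $B$ slightly, keeping $Z$ and $J$ fixed. Each side of (14) equals a constant times $r^{2t}$, plus $O(r^t)$ as $t\to\infty$. These constants are continuous in $(\omega,B)$, so the strict inequalities between them persist. Thus (14) holds for all large $t$, and Lemma 4 applies. ∎

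### B.3 Completing the Proof

By Lemma 3, we may assume that $1/\gamma$ and $\gamma\kappa^3/\lambda^2$ are both below $10^{-3}\Gamma$. So is their geometric mean, which gives

$$\gamma>10^3/\Gamma,\qquad\lambda>10^3\kappa^{3/2}/\Gamma. \tag{18}$$

We show that alternative (b) holds.

**Case 1: $\lambda\tau\ge128$.** Take $\mu_0=1/80$ and $H=1/16$. Since $\mu\le1/400$, we have $(\mu_0-\mu)(\frac12-\mu)\ge H^2$. Both local losses are therefore $\mu$-strongly concave. Start with $B=0$, so that $|V|=\mu_0\le H/4$.

If $\lambda\mu_0\le4\ell_2$, choose $\omega$ on the unit circle with $\rho^2=\lambda\mu_0/\ell_2$. By (17),

$$|E|=|\sin\varphi|/\lambda\le\rho/\lambda\le\tau H\rho/8,$$

and Lemma 5 applies.

If $\lambda\mu_0>4\ell_2$, then $Q_2+\lambda\mu_0$ is positive at $\omega=-1$ and tends to $-\infty$ as $\omega\to-\infty$. Hence $E=0$ at some $\omega<-1$. Take $J=0$ and $e_t^\pm=0$. The first line of (14) is trivial. In the second line, (16) shows that the leading coefficient is zero on the left and positive on the right. The strict inequality persists for small $B>0$, and Lemma 4 applies.

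**Case 2: $\lambda\tau<128$.** By (18), $\Gamma\ne\tau\kappa^{3/2}$. So this case occurs only when $\nu>\kappa^{-1/2}$ and $\Gamma=\tau\kappa^{7/4}\sqrt\nu$. Then (18) gives

$$\lambda\tau\sqrt\nu>10^3\kappa^{-1/4},\qquad\gamma\lambda>\frac{10^6\mu^2}{\tau^2\nu}. \tag{19}$$

Take $\mu_0=\mu$ and $H=\sqrt\nu/4$. Assumption 3 holds because $(\mu+\nu)(\frac12+\nu)\ge H^2$. Since $\tau\ge4$, we have $\lambda<32$, and thus $\lambda\mu<1<4\ell_2$. Choose $\omega$ on the unit circle, and then $B$, by

$$\rho=\min\Big\{\frac{8\mu}{\tau H},\ \sqrt{\frac{\lambda\mu}{\ell_1+\ell_2}}\Big\}<1,\qquad B=\frac{|Q_1|}{\sqrt{\gamma\lambda}}.$$

By (17),

$$\gamma\lambda B^2\le\rho^2+\lambda^2\mu^2\le(32^2+128^2)\frac{\mu^2}{\tau^2\nu}.$$

Together with (19), this gives $B<1/4$, as required in (13).

The quantity $\gamma B^2/Q_1$ is the complex conjugate of $Q_1/\lambda$. Therefore

$$V=-\mu+\frac{\ell_1\rho^2+i\sin\varphi}{\lambda},\qquad E=-\mu+\frac{(\ell_1+\ell_2)\rho^2}{\lambda}\in[-\mu,0].$$

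By the choice of $\rho$, either $E=0$ or $\mu=\tau H\rho/8$. In both cases, $|E|\le\tau H\rho/8$. Finally, (19) and $\kappa\ge400$ give

$$|V|\le\mu+\frac\rho\lambda\le\kappa^{-1}+0.032\,\kappa^{-3/4}\le\frac{\kappa^{-1/4}}{16}\le\frac H4.$$

Lemma 5 applies, so alternative (b) holds. Only Case 2 uses local losses that are not $\mu$-strongly concave, which proves the last sentence of the theorem. ∎

## References

[Berg Thomsen *et al.*, 2026] Daniel Berg Thomsen, Adrien Taylor, and Aymeric Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. *arXiv:2605.31594*, 2026.

[Beznosikov *et al.*, 2021] Aleksandr Beznosikov, Peter Richtárik, Michael Diskin, Max Ryabinin, and Alexander Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. *arXiv:2110.03313*, 2021.

[Fatkhullin *et al.*, 2021] Ilyas Fatkhullin, Igor Sokolov, Eduard Gorbunov, Zhize Li, and Peter Richtárik. EF21 with bells & whistles: Six algorithmic extensions of modern error feedback. *arXiv:2110.03294*, 2021. Also in *JMLR*, 26, 2025.

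[Fatkhullin *et al.*, 2023] Ilyas Fatkhullin, Alexander Tyurin, and Peter Richtárik. Momentum provably improves error feedback! In *NeurIPS*, 2023.

[Ha, 2026] Junsoo Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. *arXiv:2610.07814*, 2026.

[Huang *et al.*, 2022] Xinmeng Huang, Yiming Chen, Wotao Yin, and Kun Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. In *NeurIPS*, 2022.

[Li *et al.*, 2022] Haochuan Li, Farzan Farnia, Subhro Das, and Ali Jadbabaie. On convergence of gradient descent ascent: A tight local analysis. In *ICML*, 2022.

[Lin *et al.*, 2020] Tianyi Lin, Chi Jin, and Michael I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In *ICML*, 2020.

[Ma *et al.*, 2026] Bohao Ma, Nachuan Xiao, and Junyu Zhang. Line-search and adaptive step sizes for nonconvex-strongly-concave minimax optimization. *arXiv:2601.10086*, 2026.

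[Mahdavinia *et al.*, 2022] Pouria Mahdavinia, Yuyang Deng, Haochuan Li, and Mehrdad Mahdavi. Tight analysis of extra-gradient and optimistic gradient methods for nonconvex minimax problems. In *NeurIPS*, 2022.

[Richtárik *et al.*, 2021] Peter Richtárik, Igor Sokolov, and Ilyas Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. In *NeurIPS*, 2021.

[Ying *et al.*, 2016] Yiming Ying, Longyin Wen, and Siwei Lyu. Stochastic online AUC maximization. In *NeurIPS*, 2016.

[Zhang *et al.*, 2021] Siqi Zhang, Junchi Yang, Cristóbal Guzmán, Negar Kiyavash, and Niao He. The complexity of nonconvex-strongly-concave minimax optimization. In *UAI*, 2021.

[Zhang *et al.*, 2023] Yihan Zhang, Meikang Qiu, and Hongchang Gao. Communication-efficient stochastic gradient descent ascent with momentum algorithms. In *IJCAI*, 2023.
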